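# Counting Plausible Structures: Sharp Dilution Rates and Optimal Edge Screening for Bounded-Degree Ising Networks with Positive Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

When an Ising network is estimated from limited data, many structures remain plausible. This paper determines how many. We consider $n\sim c\log p$ observations from a network on $p$ variables with bounded degree, bounded main effects, and associations in a fixed positive interval. We assume nothing about cycles or correlation decay. We show that the smallest confidence set with uniform coverage contains $p^{(\Psi(c)+o(1))p}$ structures, and give a variational formula for $\Psi$ that is explicit when the associations are equal. We also find the exact constant in the sample size needed to recover the structure up to $o(p)$ errors. A new edge screening procedure attains both limits, to any fixed accuracy, in $p^2(\log p)^{O(1)}$ operations. For diffuse priors whose main effects, in $\pm1$ coding, are positive and bounded away from zero, we also find the exponents of the full-likelihood posterior probabilities of the true structure and of almost all its edges.

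*Keywords:* Ising model, confidence set, dilution, edge screening, belief propagation

## Introduction

The Ising model gives a vector $x\in\{-1,+1\}^p$ the probability

$$P_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_i h_ix_i+\sum_{ij\in G}J_{ij}x_ix_j\Big).\tag{1}$$

The parameter $\theta$ comprises the main effects $h_i$, the associations $J_{ij}$, and the edge set $G$, which is called the structure. The $0/1$ coding of network psychometrics has associations $4J_{ij}$ and main effects $2h_i-2\sum_jJ_{ij}$.

Marsman, Huth, Waldorp, and Ntzoufras (2022) argued that an analysis should report which structures are plausible. They also showed how long that report can be. On sixteen symptoms, their Gibbs sampler visited 39,885 structures in 100,000 iterations. They described this as dilution (George, 1999), and responded by screening the edges and exploring only the structures built from the survivors.

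Their work raises three questions. First, how many structures must be reported, whatever the method? Second, which true edges can survive a screening step that keeps a given number of pairs? Third, can a procedure that avoids $Z(\theta)$ be as informative as the full-likelihood posterior? Approximating that posterior remains an active topic (Arena & Marsman, 2026).

Earlier theory gives the order of the required sample size. At bounded degree, order $\log p$ observations are necessary and sufficient for exact recovery (Santhanam & Wainwright, 2012), also in polynomial time (Bresler, 2015; Klivans & Meka, 2017; Vuffray et al., 2016). The constants in the upper and lower bounds differ by factors exponential in the degree times the association strength. Closest to our problem, Scarlett and Cevher (2016) gave necessary conditions for approximate recovery with equal positive associations and no main effects. Anandkumar et al. (2012) obtained the correct order for random graphs under correlation decay, and Bento and Montanari (2009) showed that standard methods can fail for strong associations. Sharp thresholds are known for recovering a matching, where mutual information is compared with $\log p$ (e.g., Dai et al., 2019). We know of no earlier sharp constant for all graphs of a given maximum degree at arbitrary association strength.

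We answer the three questions for positive associations, to leading order in the exponent. Naming an edge costs $\log p$ nats, and each observation reduces this cost by an amount $I_e$ until nothing is left. Our first task is to show that the value of $I_e$ computed on a tree is a lower bound on every graph, even after conditioning on distant variables. Our second task is to collect this information from data too scarce to reveal which distant variables should be conditioned on. Our third task is to show that the full posterior collects no more.

We first state the results and then take up these tasks in turn. The results on confidence sets and structure selection follow from them. Three appendices contain supporting arguments.

## Model Specification and Main Results

### The Information Carried by an Edge

Fix $d\ge2$, $0<\lambda\le\beta<\infty$ and $B>0$. Let $\mathcal M_p$ contain all models (1) with maximum degree at most $d$, with $\lambda\le J_e\le\beta$ on every edge, and with $|h_i|\le B$. The data $X=(x^1,\dots,x^n)$ are independent draws from $P_\theta$, and

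$$p\to\infty,\qquad n/\log p\to c\in(0,\infty).$$

We write $\partial i$ for the neighbors of $i$, $H$ for entropy, and $s_+$, $s_-$ for positive and negative parts. Logarithms are natural. Constants $C$ depend only on the fixed parameters and on any subscripts.

Let $\mathcal I(J,u,v)$ be the mutual information of the two-variable law

$$P_{J,u,v}(x,y)\propto e^{Jxy+ux+vy}.$$

Put $\phi_J(u)=\operatorname{artanh}(\tanh J\,\tanh u)$. Fix $b\in(0,B]$ and let $\bar h_i=\max(|h_i|,b)$. By Lemma 1 below, the belief propagation equations

$$u_{i\to j}=\bar h_i+\sum_{k\in\partial i\setminus j}\phi_{J_{ik}}(u_{k\to i})\tag{2}$$

have a unique nonnegative solution. For an edge $e=ij$, define

$$I_e=\mathcal I(J_e,u_{i\to j},u_{j\to i}),\qquad D_e=(\log p-nI_e)_+,\qquad D=\sum_{e\in G}D_e.$$

Let $u_*$ be the largest solution of $u=B+(d-1)\phi_\beta(u)$. We define

$$I_*=\mathcal I(\lambda,u_*,u_*),\qquad \Psi(c)=\sup_{q\ge1}\ \sup_{\theta\in\mathcal M_q}\ \frac1q\sum_{e\in G}(1-cI_e)_+,$$

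where the $I_e$ in $\Psi$ are computed with $b=B$.

### The Number of Plausible Structures

A confidence rule maps the data, possibly at random, to a set $\mathcal C$ of structures. Its coverage is $\inf_{\theta\in\mathcal M_p}P_\theta(G\in\mathcal C)$. For fixed $\alpha\in(0,1)$, let $N_p$ be the least $N$ such that some rule with $|\mathcal C|\le N$ has coverage at least $1-\alpha$.

**Theorem 1.** *For the class $\mathcal M_p$,*

$$\frac{\log N_p}{p\log p}\longrightarrow\Psi(c).$$

*If $s<\Psi(c)$, every rule with $|\mathcal C|\le p^{sp}$ has coverage tending to zero. Moreover, $\Psi(c)>0$ if and only if $cI_*<1$, and*

$$\Psi(c)\le\tfrac d2(1-cI_*)_+,\quad\text{with equality if }\lambda=\beta.$$

**Theorem 2.** *If $cI_*>1$, there are $\kappa>0$ and a randomized estimator $\hat G$, computable in $p^2(\log p)^{O(1)}$ arithmetic operations, such that*

$$\sup_{\theta\in\mathcal M_p}\mathbb E_\theta|\hat G\triangle G|=O(p^{1-\kappa}).$$

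*If $cI_*<1$, then for every estimator and every $s<\Psi(c)$,*

$$\inf_{\theta\in\mathcal M_p}P_\theta(|\hat G\triangle G|\le sp)\to0.$$

Recovery up to $o(p)$ errors thus has the sharp threshold $n=(\log p)/I_*$.

Appendix B proves that both theorems also hold for $B=0$, provided $\lambda=\beta$ and $d\ge3$, with $\Psi(c)=\frac d2(1-cI_*)_+$. In that case, with $d=3$, the constant $1/I_*$ is about 51 at $\lambda=0.2$, about 7.6 at the critical value $\operatorname{artanh}(1/2)$, and about 530 at $\lambda=1$.

For $\lambda\le1$, Eq. (A1) shows that $1/I_*$ is within absolute constant factors of $e^{4u_*}/\lambda^2$. For $d\ge3$, we have $u_*=B+(d-1)\beta-o(1)$ as $\beta\to\infty$. The exponent four has a simple explanation. Exchanging edges $ij,kl$ for $ik,jl$, all of strength $\lambda$, changes the exponent in (1) by $-\lambda(x_i-x_l)(x_j-x_k)$. This vanishes unless two variables depart from the majority.

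### The Dilution of the Posterior

Call a sequence of priors $\Pi$ on $\theta$ *diffuse* if a structure drawn from it satisfies

$$\log\Pi(G)\le-|G|\log p+o_P(p\log p).$$

Lemma 5 shows that this includes the uniform and hierarchical structure priors of Marsman et al., restricted to maximum degree $d$. Here an absent edge has association exactly zero. Let $\pi_e=\Pi(e\in G\mid X)$ be the inclusion probability under the full likelihood.

**Theorem 3.** *Let $\Pi$ be diffuse and supported on models in $\mathcal M_p$ with all $h_i\ge b$. Draw $\theta$ from $\Pi$ and $X$ from $P_\theta$. Then*

$$\log\Pi(G\mid X)=-D+o_P(p\log p),\qquad \sum_{e\in G}|\log\pi_e+D_e|=o_P(p\log p).$$

*If $D/(p\log p)$ converges in probability to a constant $\psi$, the smallest credible set of level $1-\alpha$ has $p^{(\psi+o_P(1))p}$ elements.*

In particular, almost every true edge has inclusion probability $p^{-(1-cI_e)_++o(1)}$. Appendix C extends Theorem 3 to parameters of either sign when $(d-1)\tanh\beta<1$.

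## Comparing a Network with a Tree

We use two classical facts about models with nonnegative associations.

- For arbitrary main effects, covariances are nonnegative and means increase with every main effect (FKG; Fortuin et al., 1971).
- For nonnegative main effects, every moment $\mathbb E\prod_{i\in A}x_i$ is nonnegative and increases with every parameter (GKS; Kelly & Sherman, 1968).

Fixing a variable at $+1$ is the limit of a large main effect. Throughout, $\varepsilon_R$ denotes quantities that tend to zero as $R\to\infty$, uniformly in $p$ and the model.

Let $T$ be the map on the right of (2), and put $\underline u^R=T^R(0)$ and $\bar u^R=T^R(\infty)$. The first lemma is a standard concavity argument (cf. Dembo & Montanari, 2010).

**Lemma 1.** *For any finite values $\bar h_i\ge b$, Eq. (2) has a unique nonnegative solution $u$, and $\underline u^R\le u\le\bar u^R\le\underline u^R+\varepsilon_R$.*

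*Proof.* Since $T$ is monotone, $\underline u^R$ increases, $\bar u^R$ decreases, and every nonnegative solution lies between them. We have $\bar u^1\le(1+\rho_1)\underline u^1$ with $\rho_1=d\beta/b$.

Suppose $\bar u^R\le(1+\rho_R)\underline u^R$. Each $\phi_J$ is concave on $[0,\infty)$ and vanishes at zero, so

$$\bar u^{R+1}_{i\to j}-\underline u^{R+1}_{i\to j}\le\rho_R(\underline u^{R+1}_{i\to j}-\bar h_i)\le\rho_R\min\{d\beta,\ \gamma\,\underline u^{R+1}_{i\to j}\},\qquad\gamma=\frac{d\beta}{b+d\beta}<1.$$

We may therefore take $\rho_{R+1}=\gamma\rho_R$, and the two sequences have a common limit. ∎

The next inequality is proved in Appendix A.

**Lemma 2.** *Let $J,u,v\ge0$. Let $\nu$ be a strictly positive law on $\{\pm1\}^2$ with nonnegative covariance, $|\mathbb E_\nu x|\le\tanh u$ and $|\mathbb E_\nu y|\le\tanh v$. Then the law proportional to $\nu(x,y)e^{Jxy}$ has mutual information at least $\mathcal I(J,u,v)$. Moreover, $\mathcal I$ is nondecreasing in $J\ge0$ and nonincreasing in $u,v\ge0$.*

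Let $S_R(e)$ be the set of nodes within distance $R$ of an endpoint of $e$.

**Lemma 3.** *For every $\theta\in\mathcal M_p$, every edge $e=ij$, and every set $F$ disjoint from $S_R(e)$,*

$$I(x_i;x_j\mid x_F)\ge I_e-\varepsilon_R.$$

*Proof.* Given $x_F=z$, the law of $(x_i,x_j)$ is proportional to $\nu\,e^{J_ex_ix_j}$, where $\nu$ is its conditional law with $e$ deleted. By FKG, $\nu$ has nonnegative covariance.

Let $m_{k\to l}$ be the mean of $x_k$ when edge $kl$ is deleted, the main effects are $\bar h$, and $x_F\equiv+1$. FKG and reversal of all signs give $|\mathbb E_\nu x_i|\le m_{i\to j}$ and $|\mathbb E_\nu x_j|\le m_{j\to i}$.

We bound these means by their tree values, a comparison that goes back to Krinsky (1975). For $k\notin F$, delete all edges at $k$ and restore the edges $kr$, $r\ne l$, one at a time. With $t=\tanh J_{kr}$, restoring $kr$ changes the mean of $x_k$ to

$$\frac{\mathbb Ex_k+t\,\mathbb Ex_r}{1+t\,\mathbb Ex_kx_r}\le\frac{\mathbb Ex_k+t\,\mathbb Ex_r}{1+t\,\mathbb Ex_k\,\mathbb Ex_r}.$$

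Thus $\operatorname{artanh}\mathbb Ex_k$ grows by at most $\operatorname{artanh}(t\,\mathbb Ex_r)$. By GKS, $\mathbb Ex_r\le m_{r\to k}$. Hence

$$\operatorname{artanh}m_{k\to l}\le\bar h_k+\sum_{r\in\partial k\setminus l}\phi_{J_{kr}}(\operatorname{artanh}m_{r\to k}).$$

Iterating $R$ times gives $m_{i\to j}\le\tanh\bar u^R_{i\to j}$, and likewise for $j$. By Lemma 2, the mutual information given $x_F=z$ is at least $\mathcal I(J_e,\bar u^R_{i\to j},\bar u^R_{j\to i})$. Lemma 1 and the continuity of $\mathcal I$ complete the proof. ∎

## Edge Screening

With strong associations, a variable can be highly correlated with a great many distant variables. Our procedure maintains weights on the candidate neighbors of a node, and occasionally conditions on a candidate drawn from those weights. A group of distant variables that gains much weight is then likely to supply a conditioning variable.

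The bound on the number of conditioning steps follows the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012), and the potential argument of Bresler (2015). Capping weights is a device from online learning (Warmuth & Kuzmin, 2008).

### The Procedure

Let $\varrho=1/(1+e^{2(B+d\beta)})$. Every conditional probability of one variable given others lies in $[\varrho,1-\varrho]$. Fix an accuracy $\eta\in(0,1)$ and put $K=\lceil\eta^{-2}\rceil$.

A *table of order $s$* is a conditional law $g(x\mid y,z)$, with $x,y\in\{\pm1\}$ and $z\in\{\pm1\}^s$, whose values $g(+1\mid y,z)$ lie in a fixed finite $\eta$-net of $[\varrho,1-\varrho]$. A *plan* consists of a number $r\le K$, times $1\le v_1\le\dots\le v_r\le n$, and tables $g_0,\dots,g_r$ of orders $0,\dots,r$. There are at most $C_\eta n^K$ plans.

A *trial* for node $i$ draws a plan uniformly. It starts with uniform weights $w$ on the other nodes and an empty list $F$, and performs three steps for each $v=1,\dots,n$.

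1. For each $s$ with $v_s=v$, draw a node from $w$ and append it to $F$.
2. Multiply each $w(k)$ by $g_{|F|}(x_i^v\mid x_k^v,x_F^v)$ and normalize.
3. Lower every weight above $1/n$ to $1/n$, and spread the removed mass evenly.

Let $\hat w_i$ be the equal mixture of the uniform distribution and the average final weights of $n^{K+1}$ independent trials. Computing all the $\hat w_i$ takes $O(p^2n^{K+2})$ operations. For a pair $e=ij$ with $i<j$, put $\hat w_e=\hat w_i(j)$. Then $\hat w_e\ge1/(2p)$ and $\sum_e\hat w_e\le p$.

### The Weight of a True Edge

**Proposition 1.** *Consider any distribution on $\{\pm1\}^p$ whose full conditionals lie in $[\varrho,1-\varrho]$. Let $S\ni i,j$ be a set of bounded size, and suppose $I(x_i;x_j\mid x_F)\ge\underline I\ge0$ for all $F$ disjoint from $S$. For large $p$, with probability at least $1-e^{-\kappa n}$,*

$$\log\hat w_i(j)\ge-(\log p-n\underline I)_+-C\eta n.$$

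*Here $C$ depends only on $\varrho$, and $\kappa>0$ only on $\varrho$ and $\eta$. The statement is uniform in the distribution.*

*Proof.* We first analyze a guided trial that knows the distribution, $S$ and $j$. Put

$$c_F(k)=\mathbb E|\operatorname{Cov}(x_i,x_k\mid x_F)|,\qquad A_F=\{k\notin S:c_F(k)>\eta\}.$$

In Step 1, as long as $w(A_F)>\eta$, the guided trial draws a node from $w$ conditioned on $A_F$ and appends it to $F$. In Step 2 it uses the table nearest to

$$g^*(x\mid y,z)=P(x_i=x\mid x_j=y,x_F=z).$$

By Cauchy–Schwarz, appending $k$ lowers $\mathbb E\operatorname{Var}(x_i\mid x_F)$ by at least $\mathbb E\operatorname{Cov}(x_i,x_k\mid x_F)^2>\eta^2$. At most $K$ nodes are therefore appended, and none lies in $S$.

*The gain from one observation.* Step 2 adds to $\log w(j)$ the amount

$$Y_v=\log\frac{g(x_i^v\mid x_j^v,x_F^v)}{\sum_kw(k)\,g(x_i^v\mid x_k^v,x_F^v)},\qquad|Y_v|\le\log(1/\varrho).$$

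Condition on everything before this step. The observation $x^v$ is independent of that history. Replacing $g$ by $g^*$ changes $Y_v$ by at most $2\eta/\varrho$, so $\log s\le s-1$ gives

$$\mathbb EY_v\ge I(x_i;x_j\mid x_F)-\sum_kw(k)\,\mathbb E\left[\frac{g^*(x_i\mid x_k,x_F)}{P(x_i\mid x_F)}-1\right]-\frac{2\eta}\varrho.$$

The bracket would have mean zero if $x_i$ and $x_k$ were independent given $x_F$. Each of their four joint conditional probabilities differs from the product of its marginals by $|\operatorname{Cov}(x_i,x_k\mid x_F)|/4$. The mean of the bracket is thus at most $c_F(k)/\varrho$. Steps 1 and 3 ensure that, for large $p$,

$$\sum_kw(k)c_F(k)\le\eta+w(A_F)+|S|\Big(\frac1n+\frac1{p-1}\Big)\le3\eta.$$

Hence the conditional mean of $Y_v$ is at least $\underline I-5\eta/\varrho$.

*The accumulated gain.* One round replaces $\log w(j)$ by at least $\min\{\log w(j)+Y_v,-\log n\}$. Its final value is therefore at least

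$$\min\Big\{-\log p+\sum_{v\le n}Y_v,\ \ -\log n+\min_{1\le s\le n}\sum_{s<v\le n}Y_v\Big\}.$$

By Azuma's inequality and a union bound, except with probability exponentially small in $n$,

$$\sum_{s<v\le n}Y_v\ge(n-s)(\underline I-5\eta/\varrho)-\eta n\qquad\text{for all }0\le s\le n.$$

In that case the final weight satisfies $\log w(j)\ge-(\log p-n\underline I)_+-C\eta n$. Call a trial with this property successful. By Markov's inequality, outside a set of data of exponentially small probability, the guided trial succeeds with conditional probability at least $1/2$.

*Removing the guide.* Fix such data. A guided run is determined by its plan and its appended nodes. An ordinary trial selects the same plan with probability at least $1/(C_\eta n^K)$. It then draws each of the same nodes with at least $\eta$ times the guided probability. It therefore succeeds with probability at least $\eta^K/(2C_\eta n^K)$.

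One of the $n^{K+1}$ trials thus succeeds, except with exponentially small probability. Averaging costs only $\log(2n^{K+1})=o(n)$. ∎

Apply Proposition 1 with $S=S_R(e)$ and Lemma 3, taking $R$ large and $\eta$ small. For every $\epsilon>0$, we obtain an accuracy $\eta$ and a $\kappa>0$ such that, for large $p$,

$$P_\theta\big(\log\hat w_i(j)<-D_e-\epsilon\log p\big)\le p^{-\kappa}\quad\text{for all }\theta\in\mathcal M_p,\ e=ij\in G.\tag{3}$$

Since $|G|\le dp/2$ and $\hat w_e\ge1/(2p)$, Markov's inequality gives

$$\sum_{e\in G}(\log\hat w_e+D_e)_-\le d\epsilon\,p\log p\tag{4}$$

with probability tending to one, uniformly over $\mathcal M_p$.

## The Full-Likelihood Posterior

Two elementary facts are used repeatedly. First, for nonnegative weights on pairs,

$$\sum_{G'}\prod_{e\in G'}w_e\le\exp\Big(\sum_ew_e\Big),\qquad\text{so that}\qquad\sum_{G'}p^{-|G'|}\le e^{p/2}.\tag{5}$$

Second, suppose $Y$ has mass function $m$, and $q\ge0$ has total mass at most one. Then $\mathbb E[q(Y)/m(Y)]\le1$, so

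$$\log q(Y)\le\log m(Y)+O_P(1).\tag{6}$$

This is the no-hypercompression inequality (Barron, 1985). It also holds for conditional mass functions.

### Replacing Edges by Main Effects

Call $e$ *tree-like* if $S_R(e)$ induces a tree, and let $M_R$ count the other edges. Write $P_e=P_{J_e,u_{i\to j},u_{j\to i}}$.

**Lemma 4.** *Let $\theta\in\mathcal M_p$ have all $h_i\ge b$.*

*(a) If $e=ij$ is tree-like, the law of $(x_i,x_j)$ is within $\varepsilon_R$ of $P_e$.*

*(b) For $W\subseteq G$, form the model $Q$ by deleting each $e=ij\in W$ and adding $\phi_{J_e}(u_{j\to i})$ to $h_i$ and $\phi_{J_e}(u_{i\to j})$ to $h_j$. Then*

$$\mathrm{KL}(P_\theta\,\|\,Q)\le\sum_{e\in W}I_e+\varepsilon_Rp+CM_R.$$

*Proof.* Part (a) is the boundary comparison of Dembo and Montanari (2010). By GKS, the moments of $(x_i,x_j)$ decrease if we delete all nodes at distance at least $R$ from $e$, and increase if we fix those nodes at $+1$. The resulting pair laws are $P_{J_e,u,v}$ with messages $\underline u^R$ and $\bar u^R$, respectively. Lemma 1 applies.

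For (b), put

$$f_e=J_ex_ix_j-\phi_{J_e}(u_{j\to i})x_i-\phi_{J_e}(u_{i\to j})x_j,\qquad|f_e|\le3\beta.$$

Replace the edges $e_1,e_2,\dots$ of $W$ one at a time, obtaining models $P_0=P_\theta,P_1,\dots,Q$. The ratios of their normalizing constants telescope, which gives

$$\mathrm{KL}(P_\theta\,\|\,Q)=\sum_l\Big(\mathbb E_{P_0}f_{e_l}+\log\mathbb E_{P_{l-1}}e^{-f_{e_l}}\Big).$$

Every intermediate model has main effects in $[b,B+d\beta]$, and the remaining messages still solve its equations (2). The proof of (a) therefore applies to it, with the same $P_e$. For tree-like $e=e_l$, the $l$th term is thus within $\varepsilon_R$ of

$$\mathbb E_{P_e}f_e+\log\mathbb E_{P_e}e^{-f_e}.$$

This equals $I_e$, because $P_ee^{-f_e}$ is proportional to the product of the marginals of $P_e$. Every other term is at most $6\beta$. ∎

### Diffuse Priors

**Lemma 5.** *Consider priors on graphs of maximum degree at most $d$.*

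*(a) A diffuse prior has $M_R=o_P(p)$ for every fixed $R$.*

*(b) A prior whose mass on these graphs depends only on $|G|$ is diffuse.*

*Proof.* For (a), choose a maximal family of edge-disjoint cycles of length at most $2R+2$, and let $s(G)$ be its size. Every edge that is not tree-like lies within bounded distance of one of these cycles, so $M_R\le C_Rs(G)$.

Delete one edge from each cycle to obtain $G'$. The deleted edges join nodes at distance at most $2R+1$ in $G'$, so each $G'$ arises from at most $e^{C_Rp}$ graphs. By (5), $\sum_Gp^{s(G)-|G|}\le e^{C_Rp}$. Now (6) gives

$$s(G)\log p\le\log\Pi(G)+|G|\log p+O_P(p)\le o_P(p\log p).$$

For (b), let $L_m$ count the admissible graphs with $m$ edges, and let $m_0=\lfloor dp/2\rfloor$. The enumeration of graphs with given bounded degrees gives $L_{m_0}\ge p^{m_0}e^{-Cp}$ (Bender & Canfield, 1978). Splitting such a graph into $m$ edges and a remainder, and using (5), gives $L_{m_0}\le L_m\,p^{m_0-m}e^{p/2}$. Thus $\Pi(G)\le1/L_{|G|}\le p^{-|G|}e^{Cp}$. ∎

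### Proof of Theorem 3

*The upper bound.* Let $m(X)$ be the prior predictive probability, and let $m(X\mid G)$ be its value given the structure.

Consider all models $\theta'$ with a graph $G'$ of maximum degree at most $d$, and with parameters that are multiples of $1/n$ of absolute value at most $B+d\beta+1$. By (5), for a suitable $C$, the function

$$\bar Q(X)=e^{-Cp\log n}\sum_{\theta'}p^{-|G'|}P_{\theta'}^n(X)$$

has total mass at most one. Bayes' rule and two applications of (6) give

$$\log\Pi(G\mid X)=\log\frac{\Pi(G)\,m(X\mid G)}{m(X)}\le\log\Pi(G)+\log\frac{P_\theta^n(X)}{\bar Q(X)}+O_P(1).$$

Take $W=\{e\in G:nI_e<\log p\}$ in Lemma 4. Rounding the parameters of $Q$ changes $\log Q^n(X)$ by $O(p)$. Keeping only the rounded model in the sum gives

$$\log\bar Q(X)\ge\log Q^n(X)-(|G|-|W|)\log p-O(p\log n).$$

Given $\theta$, the quantity $\log(P_\theta^n(X)/Q^n(X))$ is a sum of $n$ independent terms bounded by $Cp$. It therefore equals $n\,\mathrm{KL}(P_\theta\|Q)+O_P(p\sqrt n)$. Use diffuseness and Lemmas 4 and 5, and let $R\to\infty$ after $p\to\infty$. We obtain

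$$\log\Pi(G\mid X)\le-|W|\log p+n\sum_{e\in W}I_e+o_P(p\log p)=-D+o_P(p\log p).\tag{7}$$

*The lower bound.* The screening weights are independent of $G$ given $X$, so

$$\mathbb E\sum_{e\in G}\hat w_e/\pi_e\le\mathbb E\sum_e\hat w_e\le p.$$

Hence $\sum_{e\in G}(\log\hat w_e-\log\pi_e)_+=O_P(p)$. Since $\epsilon$ in (4) is arbitrary,

$$\sum_{e\in G}(\log\pi_e+D_e)_-=o_P(p\log p).\tag{8}$$

Because $\sum_e\pi_e\le dp/2$, Eqs. (5) and (6), applied conditionally on $X$, give the middle inequality in

$$-D-o_P(p\log p)\le\sum_{e\in G}\log\pi_e\le\log\Pi(G\mid X)+O_P(p)\le-D+o_P(p\log p).$$

The outer inequalities follow from (8) and (7). This proves the first claim. It also shows that $\sum_{e\in G}(\log\pi_e+D_e)=o_P(p\log p)$, which with (8) proves the second.

*Credible sets.* Suppose $D/(p\log p)\to\psi$. For each $\epsilon>0$, the structures with posterior probability between $p^{-(\psi+\epsilon)p}$ and $p^{-(\psi-\epsilon)p}$ have total posterior mass $1-o_P(1)$. There are at most $p^{(\psi+\epsilon)p}$ of them. A credible set must contain at least $(1-\alpha-o_P(1))\,p^{(\psi-\epsilon)p}$ of them. ∎

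### Sensitivity and Specificity

**Corollary 1.** *In the setting of Theorem 3, fix $0<\epsilon<a<1$. Any screening rule that keeps at most $p^{1+a}$ pairs keeps only $o_P(p)$ of the true edges with $cI_e\le1-a-\epsilon$. For small enough $\eta$, the rule $\hat w_e\ge p^{-a}$ keeps at most $p^{1+a}$ pairs, including all but $o_P(p)$ of the true edges with $cI_e\ge1-a+\epsilon$.*

*Proof.* The expected number of retained true edges with $\pi_e\le p^{-a-\epsilon/2}$ is at most $p^{1-\epsilon/2}$. By Theorem 3, all but $o_P(p)$ true edges with $cI_e\le1-a-\epsilon$ satisfy this bound on $\pi_e$. The second claim follows from $\sum_e\hat w_e\le p$ and (3), applied with $\epsilon/2$. ∎

## Confidence Sets and Structure Selection

### Proof of Theorem 1

Take $b=B$, so that $D\le(\Psi(c)+o(1))\,p\log p$ throughout $\mathcal M_p$. By (4), the rule

$$\mathcal C=\Big\{G':\prod_{e\in G'}\hat w_e\ge p^{-(\Psi(c)+2d\epsilon)p}\Big\}$$

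has coverage tending to one. By (5), $|\mathcal C|\le e^p\,p^{(\Psi(c)+2d\epsilon)p}$. Since $\epsilon$ is arbitrary, this proves the upper bound.

For the lower bound we use random graph covers, a familiar way to realize belief propagation quantities (Vontobel, 2013). Let $s<\Psi(c)$. Choose a model on $q$ nodes, with all main effects $B$, for which $\psi=q^{-1}\sum_e(1-cI_e)_+>s$.

Replace each node by $\lfloor p/q\rfloor$ copies. Replace each edge by an independent uniform perfect matching between the copies of its endpoints, retaining the parameters. Leftover nodes are isolated and have main effect $B$. Each resulting structure has probability $p^{-|G|}e^{O(p)}$, so this prior is diffuse.

The messages of the original model solve (2) on every cover, so $D/(p\log p)\to\psi$. For $s<s'<\psi$ and any rule with $|\mathcal C|\le p^{sp}$, Theorem 3 gives

$$\mathbb P(G\in\mathcal C)\le\mathbb P\big(\Pi(G\mid X)>p^{-s'p}\big)+p^{(s-s')p}\longrightarrow0.\tag{9}$$

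The coverage is at most this prior average.

It remains to evaluate $\Psi$. Iterating (2) from zero shows that every message is at most $u_*$. By Lemma 2, $I_e\ge I_*$, whence $\Psi(c)\le\frac d2(1-cI_*)_+$. If $\lambda=\beta$, any $d$-regular graph attains equality.

For general $\lambda$, join the roots of two complete $(d-1)$-ary trees by an edge of strength $\lambda$, and give all other edges strength $\beta$. As the depth grows, the messages across the central edge increase to $u_*$, since concavity and $B>0$ make $u_*$ the only nonnegative fixed point. The information of that edge tends to $I_*$. Thus $\Psi(c)>0$ whenever $cI_*<1$. ∎

### Proof of Theorem 2

By (5), at most $p^{sp}e^{p/2}$ structures differ from $\hat G$ in at most $sp$ pairs. The impossibility statement follows by applying Theorem 1 to this set.

Now let $cI_*>1$, and choose $c_1<c$ with $c_1I_*>1$. Screen with the first $\lceil c_1\log p\rceil$ observations, for which all $D_e=0$. The list

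$$L_i=\{k:\hat w_i(k)\ge p^{-\epsilon}\}$$

has at most $p^\epsilon$ members. By (3), it contains $\partial i$ with probability at least $1-dp^{-\kappa}$.

By Lemma 2, the mutual information across any edge, given all other variables, is at least

$$\zeta=\mathcal I(\lambda,B+d\beta,B+d\beta)>0.$$

For sets $A$ of at most $d$ nodes other than $i$, consider the criterion

$$H(x_i\mid x_A)+\frac{\zeta}{2d}|A|.$$

If $A\supseteq\partial i$, its entropy term equals that of $\partial i$. If $A$ omits a neighbor, that term is larger by at least $\zeta$. Hence $\partial i$ is the unique minimizer, with a gap of at least $\zeta/(2d)$.

Let $\hat A_i$ minimize the empirical version of the criterion over $A\subseteq L_i$ with $|A|\le d$, using the remaining observations. These are independent of $L_i$. By Hoeffding's inequality and the uniform continuity of entropy on a fixed simplex, all the empirical entropies are within $\zeta/(5d)$ of their targets, except with probability $Cp^{d\epsilon-\kappa'}$. Here $\kappa'>0$ does not depend on $\epsilon$.

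Choose $\epsilon$ with $d\epsilon<\min(1,\kappa')$. Then $\hat A_i=\partial i$ except with polynomially small probability. Join every $i$ to the members of $\hat A_i$. Each incorrect neighborhood accounts for at most $2d$ errors, and this second stage takes $O(np^2)$ operations. ∎

## Discussion

We have found the number of structures that must be reported for bounded-degree networks with positive associations. Below the threshold, that number is $\exp(\Theta(p\log p))$ in the worst case, so no better sampler can remove the dilution. The plausible structures nevertheless have a short description, consisting of one weight per pair and a cutoff.

Corollary 1 gives the cost of pruning. In its setting, suppose that order $p$ true edges have $cI_e\le1-a-\epsilon$. Then any pruned space built from $p^{1+a}$ pairs misses the true structure with probability tending to one, so its posterior mass tends to zero. Structure probabilities computed within such a space should be read as conditional on the screening step.

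The results have three limitations. First, they are asymptotic in $p$, and the power of $\log p$ in the running time grows quickly with the accuracy. They give no numerical guarantee for a sixteen-symptom network. Second, we have not determined the constant for recovery with no errors at all. Third, positivity is essential to Lemma 3, because with mixed signs an indirect path can cancel a direct association. The minimax count for signed networks remains open.

## Appendix A: The Two-Variable Inequality

We prove Lemma 2. For a strictly positive law $P$ on $\{\pm1\}^2$, let

$$\Delta=P_{++}P_{--}-P_{+-}P_{-+},\qquad\iota_{xy}=\log\frac{P(x,y)}{P(x)P(y)}=-\log\Big(1-\frac{xy\Delta}{P(x,y)}\Big).$$

The mutual information is $I=\mathbb E\iota$, and its differential is $dI=\sum\iota_{xy}\,dP(x,y)$.

Suppose $\Delta\ge0$. Then $xy\,\iota_{xy}\ge0$, and the pair $\iota_{++},\iota_{--}$ is ordered oppositely to $P_{++},P_{--}$. Therefore

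$$0\le I\le P_{++}\iota_{++}+P_{--}\iota_{--}\le\tfrac12(\iota_{++}+\iota_{--}).$$

The signs of $\iota$ also give $\partial_J\mathcal I=\mathbb E[(xy-\mathbb Exy)\,\iota]\ge0$ for $J\ge0$.

*Reduction to product laws.* Write $\nu=\nu_0+s\,xy$, where $\nu_0$ is the product of the marginals of $\nu$ and $s\ge0$. The tilted law $P=\nu e^{Jxy}/Z$ has $\Delta\ge0$, and

$$Z\frac{dI}{ds}=e^J(\iota_{++}+\iota_{--}-2I)+e^{-J}(2I-\iota_{+-}-\iota_{-+})\ge0.$$

It therefore suffices to treat $s=0$.

*Product laws.* Let $\nu_0$ have means $a$ and $a'$, and put $t=\tanh J$ and $m(\tau)=(a+\tau)/(1+a\tau)$. Under the tilted law,

$$P(y)=\frac{(1+a'y)(1+tay)}{2(1+taa')},\qquad\mathbb E[x\mid y]=m(ty),\qquad\mathbb Ex=m(ta').$$

Let $f(m)$ be minus the entropy of a $\pm1$ variable with mean $m$, so that $f''(m)=1/(1-m^2)$. For $\Phi(\tau)=(1+a\tau)f(m(\tau))$ we find

$$(1+taa')\,I=\frac{1+a'}2\Phi(t)+\frac{1-a'}2\Phi(-t)-\Phi(ta'),\qquad\Phi''(\tau)=\frac{1-a^2}{(1+a\tau)(1-\tau^2)}.$$

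Put $\Lambda(\tau)=\frac12\min\{(1-a')(t+\tau),(1+a')(t-\tau)\}$. Taylor's formula gives

$$I=\frac1{1+taa'}\int_{-t}^t\frac{(1-a^2)\,\Lambda(\tau)}{(1+a\tau)(1-\tau^2)}\,d\tau.\tag{A1}$$

Reversing both variables if necessary, assume $a'\ge0$. Then $\Lambda(\tau)\ge\Lambda(-\tau)\ge0$ for $0\le\tau\le t$. Pairing $\tau$ with $-\tau$ gives

$$I=\frac1{1+taa'}\int_0^t\left[2\Lambda(-\tau)\frac{1-a^2}{1-a^2\tau^2}+\big(\Lambda(\tau)-\Lambda(-\tau)\big)\frac{1-a^2}{1+a\tau}\right]\frac{d\tau}{1-\tau^2}.$$

Each of the three fractions involving $a$ is minimized over $|a|\le\tanh u$ at $a=\tanh u$. After this replacement, exchange the roles of the variables and replace $a'$ by $\tanh v$. This proves the inequality. Monotonicity in $u$ and $v$ is a special case. ∎

## Appendix B: Networks without Main Effects

Let $B=0$, $\lambda=\beta$ and $d\ge3$. This class is contained in the class with any bound $B'>0$. As $B'\downarrow0$, the value $u_*(B')$ decreases to the largest solution $u_*(0)$. The upper bounds of Theorems 1 and 2 follow.

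For the lower bounds, take $p$ even, leaving one node isolated otherwise. Use the uniform prior on $d$-regular graphs. It is diffuse by Lemma 5, and its graphs have edge expansion bounded away from zero with probability tending to one (Bollobás, 1988).

Montanari, Mossel, and Sly (2012) proved the following. On $d$-regular expanders that converge locally to the tree, the model conditioned on $\sum_ix_i>0$ converges locally to the plus measure on the tree. That measure has mean $m_0=\tanh(d\phi_\beta(u_*))$.

Conditioning on the complement of an independent set of size at least $p/(d+1)$ shows that $P_\theta(\sum_ix_i=0)\to0$. Hence $\mathbb E_\theta|\sum_ix_i|=pm_0+o_P(p)$.

Let $Q$ be the equal mixture of the product laws with means $m_0$ and $-m_0$. With $f$ as in Appendix A, keeping only the component that agrees with the sign of $\sum_ix_i$ gives

$$-\mathbb E_\theta\log Q(x)\le-pf(m_0)+o_P(p).$$

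Let $P'$ be the model on the same graph with all main effects $B'>0$. Its log normalizing constant exceeds that of $P_\theta$ by at most $B'p$. By GKS, its edge moments are at least those of $P_\theta$ and its means are nonnegative. Thus $H(P_\theta)\ge H(P')-B'p$.

Apply Lemma 4 to $P'$ with $W=G$. The comparison model is the product law with mean $m'=\tanh(B'+d\phi_\beta(u_*(B')))$, and parts (a) and (b) together give

$$H(P')\ge-pf(m')-\tfrac{dp}2I_*(B')-o_P(p).$$

Letting $B'\downarrow0$ yields $\mathrm{KL}(P_\theta\|Q)\le\frac{dp}2I_*+o_P(p)$. Since $Q$ does not depend on $G$, Eq. (6) and the concentration argument preceding (7) give

$$\log\Pi(G\mid X)\le-\tfrac{dp}2(\log p-nI_*)+o_P(p\log p).$$

The lower bounds now follow as in (9) and the proof of Theorem 2. ∎

## Appendix C: Weak Associations of Either Sign

Suppose $(d-1)\tanh\beta<1$. Allow any diffuse prior on models with maximum degree at most $d$, $|J_e|\le\beta$ and $|h_i|\le B$. Define the messages by (2) with $h_i$ in place of $\bar h_i$. Theorem 3 then still holds.

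Indeed, $|\phi_J'|\le\tanh\beta$, so $T$ is a contraction in the maximum norm and has a unique fixed point. Take a tree-like edge $e$, and condition on any values of the nodes at distance at least $R$ from it. The pair law is $P_{J_e,u,v}$ with messages obtained by $R$ applications of $T$, so it is within $\varepsilon_R$ of $P_e$.

Averaging over these values gives Lemma 4(a), and also gives Lemma 3 for tree-like edges. The proof of Lemma 4(b) is unchanged, and Proposition 1 and Lemma 5 involve no signs. The $o_P(p)$ edges that are not tree-like each contribute at most $\log(2p)$ to (4). The proof of Theorem 3 therefore applies as written. ∎
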